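\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ph}{\bar\varphi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Second-Order Optimality Conditions up to the Critical Mass for an Elliptic Control Problem with Exponential Nonlinearity and Discrete Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a box-constrained tracking problem for the planar equation $-\Delta y+e^y-1=f_0+\sum_i u_i\delta_{x_i}$, controlled by the summable sequence of masses $u_i$. The equation is solvable exactly when no mass exceeds $4\pi$. Second-order necessary conditions were known for isolated source points and for upper bounds that stay below $4\pi$ and satisfy a logarithmic summability condition. We prove first- and second-order necessary conditions for arbitrary distinct points and all summable bounds not exceeding $4\pi$, provided that the constraints do not fix a mass at $4\pi$. At a source of mass $4\pi$ the linearized operator may have no Green function, and the conditions are then expressed through a Martin function. For isolated source points we also characterize local quadratic growth at stationary controls by a second-order condition. Under a tail condition on the multipliers, this condition reduces to coercivity on the critical cone. An example shows that the tail condition cannot be omitted.
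\end{abstract}

\noindent\textbf{AMS classification.} 49K20, 35J61, 35J10, 31C35.

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{P}\tag{P}
\min_{u\in U_{ad}} J(u):=\frac12\|y_u-y_d\|_{L^2(\Omega)}^2+\frac\nu2\sum_{i=1}^\infty u_i^2,
\qquad U_{ad}:=\{u\in\ell^1\mid \alpha_i\le u_i\le\beta_i,\ i\ge1\},
\end{equation}
in which $\nu\ge0$, $\alpha,\beta\in\ell^1$, and the state $y_u=S(u)$ solves
\begin{equation}\label{state}
-\Delta y+e^y-1=f_0+\sum_{i=1}^\infty u_i\delta_{x_i}\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.
\end{equation}
The $x_i$ are distinct points of a bounded Lipschitz domain $\Omega\subset\R^2$ with boundary $\Gamma$.

Equations of this type describe conformal metrics of negative curvature. A mass below $4\pi$ produces a conical point, and the mass $4\pi$ produces a cusp. By a theorem of V\'azquez \cite{V}, see also \cite{BMP}, equation \eqref{state} has a solution if and only if $u_i\le4\pi$ for all $i$. Thus $\beta_i\le 4\pi$ is exactly the condition under which $J$ is defined on all of $U_{ad}$.

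For measure controls and nonlinearities of polynomial growth, second-order conditions are due to Casas and Kunisch \cite{CK} and Ot\'arola \cite{O}. For the exponential nonlinearity, Nhu \cite{N} derived first-order conditions with finitely many sources and an $\ell^1$ cost. They give no information at a source of mass $4\pi$; see \cite[Rem.~2.2]{N}. The closest work is that of Nhu, Son, Sang and Duy \cite{NSSD}. Their main result \cite[Thm.~5.2]{NSSD} is the second-order necessary condition for \eqref{P} under three hypotheses:
\begin{equation}\label{old}
\text{each $x_i$ is isolated in $\{x_j\}_{j\ge1}$},\qquad \beta_i<4\pi\ \text{ for all }i,\qquad \sum_i\beta_i^+\ln\frac1{\rho_i}<\infty,
\end{equation}
where $\rho_i:=\min\{\frac12\inf_{j\ne i}|x_i-x_j|,\dist(x_i,\Gamma)\}$. They leave sufficient conditions open.

\medskip
Our main result, Theorem~\ref{thm:second}, removes all three hypotheses. The points may be dense in $\Omega$, and the bounds need only satisfy $\alpha_i\le\beta_i\le4\pi$ and $\alpha_i<4\pi$. If a local minimizer $\bar u$ has no component equal to $4\pi$, we obtain the conditions of \cite{NSSD} unchanged.

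If some $\bar u_i$ equals $4\pi$, then $e^{S(\bar u)}$ need not lie in any $L^r(\Omega)$ with $r>1$, and the directional derivative of $S$ with respect to $u_i$ may vanish identically. Conditions written with this derivative then miss the effect of $u_i$ on the state. We show that the state moves, on a smaller scale, along the Martin function of $-\Delta+e^{S(\bar u)}$ with pole $x_i$. This function replaces the missing Green function in the conditions of both orders.

For isolated points we also prove a sufficient condition, which at stationary controls is equivalent to local quadratic growth (Theorem~\ref{thm:ssc}). It reduces to coercivity on the critical cone when the multipliers satisfy the tail condition \eqref{tail}. Without \eqref{tail}, a stationary control can have the critical cone $\{0\}$ and fail to be a local minimizer, even under \eqref{old} and with $\nu>0$ (Example~\ref{ex:tail}).

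Several ideas come from earlier work. The exponential estimates rest on the inequality of Brezis and Merle \cite{BM}. The construction of Green functions by truncating the potential, and the role of the points where none exists, follow Orsina and Ponce \cite{OP}. Uniqueness of the Martin function is a form of the Picard principle, proved by Nakai \cite{Na} for integrable, locally H\"older potentials. Our potentials may have a dense set of poles, and we need a quantitative version, so we give a separate proof. Lemma~\ref{lem:lower} is a bound of the type found in \cite{GH}. Growth conditions measured by the linearized state go back to \cite{C,CDJ}; see \cite{DL} for characterizations of growth with distributed controls, and \cite{FJ} for estimates of linearized states on level sets of the adjoint state. Condition \eqref{tail} is modelled on the structural assumption of bang-bang control \cite{CWW}. The possible failure of sufficient conditions posed on the critical cone alone is known in other infinite-dimensional problems \cite{CT}.

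\medskip
Section~\ref{sec:ass} lists the assumptions and the known facts that we use. Section~\ref{sec:exp} proves a weighted estimate for $e^{S(u)}$ that remains valid at the mass $4\pi$. In Section~\ref{sec:diff} we construct the Martin functions and describe the variations of the state. Section~\ref{sec:ocp} contains the optimality conditions and two examples.

\section{Notation and main assumptions}\label{sec:ass}

\paragraph*{Notation.}
We write $\|\cdot\|_s$ for the norm of $L^s=L^s(\Omega)$, and $|\cdot|_1$, $|\cdot|_2$ for the norms of $\ell^1$, $\ell^2$. ``Every $L^s$'' refers to $1\le s<\infty$, and bounds on measurable functions hold almost everywhere. Integrals are over $\Omega$ unless indicated. The unit vectors of $\ell^1$ are $\e_i$, and $\mu_h:=\sum_ih_i\delta_{x_i}$. For a disc $B$, the concentric disc with $\lambda$ times its radius is $\lambda B$. The Dirichlet Green function of $-\Delta$ and its integral operator are both denoted by $G$. We put $G_i:=G(x_i,\cdot)$ and $D:=\diam\Omega$.

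\paragraph*{Assumptions.}
\begin{itemize}
\item[(A1)] $\Omega\subset\R^2$ is a bounded Lipschitz domain, the points $x_i\in\Omega$ are distinct, $y_d\in L^2$, $f_0\in L^p$ with $p>1$, and $\nu\ge0$.
\item[(A2)] $\alpha,\beta\in\ell^1$, and $\alpha_i\le\beta_i\le4\pi$, $\alpha_i<4\pi$ for all $i$.
\item[(A3)] Each $x_i$ is an isolated point of $\{x_j\}_{j\ge1}$.
\end{itemize}
We always assume (A1) and (A2). Assumption (A3) is in force only where stated.

\paragraph*{Known facts.}
\begin{itemize}
\item[(F1)] One has $0\le G(x,\xi)\le\frac1{2\pi}\ln\frac D{|x-\xi|}$. The operator $G$ is compact from the finite measures into every $L^s$. For $1<r<2$ it is bounded from $L^r$ into $C^{0,2-2/r}_{\rm loc}(\Omega)$, and into $H^1_0(\Omega)\cap C^{0,\vartheta}(\overline\Omega)$ for some $\vartheta>0$.

\item[(F2)] (Kato's inequality; cf.\ \cite[App.~4.B]{BMP}.) Let $v=G(\mu-g)$, where $\mu$ is a finite measure, $g\in L^1$ and $gv\ge0$. Then $-G\mu^-\le v\le G\mu^+$, and the extension of $v$ by zero satisfies $-\Delta|v|\le|\mu|$ in $\R^2$. Consequently, for a.e.\ $x\in\Omega$ and all $0<\ell\le D$,
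\begin{equation}\label{mean}
|v(x)|\le\frac1{\pi\ell^2}\int_{B(x,\ell)}|v|+\int_{B(x,\ell)}\ln\frac D{|x-\xi|}\,d|\mu|(\xi).
\end{equation}
In particular,
\begin{equation}\label{int}
|v(x)|\le\|v\|_1\dist(x,\supp\mu)^{-2}.
\end{equation}
Smoothness of $\Gamma$ is not needed here. For bounded data and smooth convex $\Phi$ with $\Phi(0)=\Phi'(0)=0$, the weak formulation gives $-\Delta\Phi(v)\le\Phi'(v)(\mu-g)$ in $\R^2$. One then approximates the data and lets $\Phi$ tend to $|\cdot|$ or $(\cdot)^\pm$.

\item[(F3)] (\cite{V}, \cite[Sec.~4.1]{NSSD}.) For $u\in U_{ad}$ there is a unique $S(u)$ with $e^{S(u)}\in L^1$ and $S(u)=G(f_0+1-e^{S(u)}+\mu_u)$. Moreover $\|e^{S(u)}-e^{S(v)}\|_1\le|u-v|_1$. By (F2),
\[
-G\mu_{u-v}^-\le S(u)-S(v)\le G\mu_{u-v}^+ .
\]
Hence $S$ is monotone, and Lipschitz continuous into every $L^s$.

\item[(F4)] (\cite[Thm.~1]{BM}, whose proof by Jensen's inequality applies to measures.) In any bounded planar domain, $\int\exp(sG|\mu|)\le C(s,M,D)$ whenever the total mass of $|\mu|$ is at most $M<4\pi/s$.
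\end{itemize}

\section{Exponential estimates up to the critical mass}\label{sec:exp}

The following weighted estimate replaces the $L^r$-regularity of $e^{S(u)}$ used in \cite{NSSD}.

\begin{proposition}\label{prop:exp}
Let $u\in U_{ad}$, let $K$ be the finite set $\{i\mid u_i=4\pi\}$, and put $\varrho(x):=\min(\{1\}\cup\{|x-x_i|:i\in K\})$.
\begin{itemize}
\item[(a)] If $A\subset\overline\Omega$ is compact, $s\ge1$, and $u_i<4\pi/s$ whenever $x_i\in A$, then $e^{S(u)}\in L^s(A)$.
\item[(b)] There is $r_0\in(1,2)$ such that $\varrho^{2-2/r}e^{S(u)}\in L^r$ for all $1<r\le r_0$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $y:=S(u)$, so that $y\le C+G\mu_u^+$. Cover $A$ by finitely many discs $B$ with $\mu_u^+(2B)<4\pi/s$. The potential of the part of $\mu_u^+$ outside $2B$ is bounded on $B$, and (F4) applies to the other part. This proves (a).

Choose $r_0\in(1,2)$ with $r_0\sup_{i\notin K}u_i<4\pi$. By (a), it suffices to prove (b) near a point $x_i=0$ with $i\in K$. Set
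\[
A:=\{\tfrac12\le|x|\le1\},\quad A^*:=\{\tfrac14<|x|<2\},\quad v_n(x):=y(2^{-n}x)-2n\ln2,\quad m_n:=\int_{A^*}e^{v_n}.
\]
Since $e^y\in L^1$, the sequence $(m_n)$ is summable. Since $\Delta y$ is a finite measure, $|\Delta v_n|(A^*)\le1$ for large $n$. Write $v_n=P_n+H_n$, where $P_n$ is the Green potential of $-\Delta v_n$ in $A^*$ and $H_n$ is harmonic. By (F4), $\int_{A^*}e^{2|P_n|}\le C$. The mean value property on discs of radius $\frac14$ and Jensen's inequality give $H_n\le\ln m_n+C$ on $A$. Therefore
\[
\int_{2^{-n}A}|x|^{2r-2}e^{ry}\le\int_Ae^{rv_n}\le Cm_n^r .
\]
Summing over $n$ proves (b).
\end{proof}

From now on we fix $\bar u\in U_{ad}$ and put
\[
\bar y:=S(\bar u),\qquad V:=e^{\bar y},\qquad T:=U_{ad}-\bar u .
\]
The set $K$ and the weight $\varrho$ refer to $\bar u$, and $X:=\{x_i\mid i\in K\}$. For small $\varepsilon_0>0$, the admissible control $\hat u_i:=\min\{\beta_i,\bar u_i+\varepsilon_0\}$ has the same set $K$. Let $\hat V:=e^{S(\hat u)}$, and let $r_0$ be the exponent given by Proposition~\ref{prop:exp} for $\hat u$. Below, $r\in(1,r_0]$ is arbitrary, $q:=r/(r-1)$ and $\gamma:=2/q$. Then
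\begin{equation}\label{dom}
\varrho^\gamma\hat V\in L^r,\qquad e^{S(\bar u+\theta)}\le\hat V\quad\text{for }\theta\in T,\ |\theta|_1\le\varepsilon_0 .
\end{equation}

\begin{lemma}\label{lem:pot}
Let $i\in K$, and let $m\in L^1$ satisfy $0\le m\le CV(1+G_i)$. Then $Gm(x)=o(G_i(x))$ as $x\to x_i$. If moreover $m\le CV$ and $Gm(x_i)<\infty$, then $Gm$ is continuous at $x_i$.
\end{lemma}

\begin{proof}
Let $x_i=0$, $B_x:=B(x,|x|/2)$ and $k(x,\xi):=\min\{G(x,\xi),\ln\frac{3D}{\max\{|x|,|\xi|\}}\}$. By (F1),
\[
0\le G(x,\xi)-k(x,\xi)\le 1_{B_x}(\xi)\ln\frac{|x|}{|x-\xi|}.
\]
H\"older's inequality and \eqref{dom} give
\[
\int_{B_x}\ln\frac{|x|}{|x-\xi|}V(\xi)\,d\xi\le C\|\varrho^\gamma V\|_{L^r(B_x)}\to0\quad\text{as }x\to0.
\]
Since $G_i\le CG_i(x)$ on $B_x$, we may replace the kernel $G$ by $k$ in both assertions. They now follow by dominated convergence. For the first, $k(x,\xi)/G_i(x)$ is bounded and tends to $0$. For the second, $k(x,\xi)$ tends to $G_i(\xi)$ and is at most $\ln(3D/|\xi|)$.
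\end{proof}

\section{Martin functions and generalized differentiability}\label{sec:diff}

We first study the operator $-\Delta+V$ near the points of $X$. We then determine the directions in which the state can leave $\bar y$.

\subsection{The linearized operator}

Let $V_k:=\min\{V,k\}$, and let $R_k$ be the inverse of $-\Delta+V_k$ with zero boundary values. For $0\le f\in L^r$, the functions $R_kf$ are bounded in $H^1_0(\Omega)$ and decrease pointwise to a limit $Rf$ with $0\le Rf\le Gf$. The potentials $G(V_kR_kf)=Gf-R_kf$ increase to a superharmonic function. It equals $G(VRf)$ almost everywhere, and hence everywhere. Extending $R$ linearly, we obtain at every point
\begin{equation}\label{R}
Rf=G(f-VRf),\qquad G(V|Rf|)\le G|f|\qquad(f\in L^r).
\end{equation}
By (F2), $Rf$ is the only bounded solution of this equation. It is locally H\"older continuous in $\overline\Omega\setminus X$ by (F1), and continuous at the points of $X$ by Lemma~\ref{lem:pot}.

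Let $g_x$ be the decreasing limit of the Green functions of $-\Delta+V_k$ with pole $x$. By \eqref{R},
\begin{equation}\label{g}
Rf(x)=\int g_xf,\qquad 0\le g_x\le G(x,\cdot),\qquad g_x\ge G(x,\cdot)-G\bigl(VG(x,\cdot)\bigr).
\end{equation}
Estimate \eqref{int} passes to the limit, so it holds for $g_x$ with $\mu=\delta_x$. We put $\tau:=R1$, so that $\tau(x)=\|g_x\|_1$.

\begin{lemma}\label{lem:lower}
One has $\tau>0$ in $\Omega\setminus X$, and $\varrho(x)^\gamma/\tau(x)\to0$ as $x\to x_i$, for each $i\in K$.
\end{lemma}

\begin{proof}
For $\phi\in C_c^\infty(\Omega\setminus X)$ we have $\phi(x)=\int g_x(-\Delta\phi+V\phi)$. Hence $g_x\ne0$ for $x\notin X$. The function $\psi_k:=e^{-GV_k}\le1$ satisfies $\Delta\psi_k\ge V_k\psi_k$. On the boundary of a small disc about $x_i$ we have $R_k1\ge\tau\ge c>0$. The maximum principle gives $R_k1\ge c\psi_k$ in this disc, and so $\tau\ge ce^{-GV}$ there. Finally, $GV(x)=o(\ln\frac1{|x-x_i|})$ by Lemma~\ref{lem:pot}.
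\end{proof}

\begin{theorem}\label{thm:martin}
For each $i\in K$, the limit $\zeta_i:=\lim_{x\to x_i}g_x/\tau(x)$ exists in every $L^s$. These \emph{Martin functions} have the following properties.
\begin{itemize}
\item[(a)] $\zeta_i\ge0$ and $\|\zeta_i\|_1=1$. The function $\zeta_i$ is unbounded, but it is bounded outside every neighbourhood of $x_i$.
\item[(b)] If $f\in L^r$ and $\int f\zeta_i=0$ for all $i\in K$, then $|Rf|\le C\|f\|_r\,\varrho^\gamma$ in $\Omega$.
\item[(c)] If $f\in L^r$ and $\int f\zeta_i=0$ for one $i\in K$, then $Rf=O(\varrho^\gamma)$ near $x_i$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a Fredholm operator.}
The space $Y:=\{f\in L^r\mid Gf=0\text{ on }X\}$ is closed and has codimension $|K|$. By (F1), $|Gf|\le C\|f\|_r\varrho^\gamma$ for $f\in Y$. Weak convergence of $f$ implies pointwise convergence of $Gf$. Hence, by \eqref{dom} and dominated convergence, $f\mapsto VGf$ is compact from $Y$ into $L^r$. The operator
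\[
A:Y\to L^r,\qquad Af:=f+VGf,
\]
is therefore Fredholm of index $-|K|$. It is injective because $R(Af)=Gf$. Thus $AY$ is closed, its annihilator $N\subset L^q$ has dimension $|K|$, and
\begin{equation}\label{AY}
|Rf|\le C\|f\|_r\,\varrho^\gamma\qquad\text{for }f\in AY .
\end{equation}

\emph{Step 2: a bounded $\zeta\in N$ is zero.}
For $f\in Y$ we have $0=\int\zeta Af=\int(\zeta+G(V\zeta))f$. Hence $\zeta+G(V\zeta)=\sum_{i\in K}c_iG_i$ for some constants $c_i$. Lemma~\ref{lem:pot} forces $c_i=0$, and (F2) then gives $\zeta=0$.

\emph{Step 3: the limit.}
By duality, \eqref{AY} and Lemma~\ref{lem:lower},
\[
\dist_{L^q}\bigl(g_x/\tau(x),N\bigr)\le C\varrho(x)^\gamma/\tau(x)\to0\quad\text{as }x\to x_i .
\]
These functions have $L^1$-norm one and $N$ is finite-dimensional. So along any sequence $x\to x_i$ they have a subsequence converging in $L^q$. Each limit point lies in $N$, is nonnegative, and has $L^1$-norm one. It is bounded away from $x_i$ by \eqref{int}, and hence unbounded near $x_i$ by Step~2.

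Choose one limit point $\zeta_i$ for each $i\in K$. If $\sum_j c_j\zeta_j$ is bounded near $x_l$, then $c_l=0$. Therefore the $\zeta_j$ form a basis of $N$, and every limit point at $x_i$ is a multiple of $\zeta_i$. By the normalization, it equals $\zeta_i$. Since $q$ can be taken arbitrarily large, we obtain the convergence in every $L^s$, and (a). Assertion (b) is now \eqref{AY}.

\emph{Step 4: localization.}
Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $x_i$ and $0$ near the other points of $X$. Then $\chi Rf=Rf_1$ with $f_1:=\chi f-2\nabla\chi\cdot\nabla Rf-(\Delta\chi)Rf\in L^r$. For $j\in K$,
\[
\int f_1\zeta_j=\lim_{x\to x_j}\frac{\chi(x)Rf(x)}{\tau(x)} .
\]
This is $0$ for $j\ne i$, and it is $\int f\zeta_i=0$ for $j=i$. So (c) follows from (b).
\end{proof}

We keep the notation $N=\operatorname{span}\{\zeta_i\mid i\in K\}$.

\begin{definition}\label{def:Z}
Let $K_0:=\{i\in K\mid\tau(x_i)=0\}$, the set of indices with $g_{x_i}=0$. Put $z_i:=g_{x_i}$ for $i\notin K_0$ and $z_i:=\zeta_i$ for $i\in K_0$. The \emph{generalized linearized state} in the direction $h\in\ell^1$ is
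\[
Zh:=\sum_{i=1}^\infty h_iz_i .
\]
\end{definition}

By \eqref{g}, $Z$ is bounded from $\ell^1$ into every $L^s$. For $i\in K\setminus K_0$, continuity of $Rf$ gives $z_i=\tau(x_i)\zeta_i$. If $K=\emptyset$, then $V\in L^r$ and $Zh$ solves $-\Delta z+Vz=\mu_h$ with zero boundary values. In that case $Z$ is the generalized derivative $DS(\bar u)$ of \cite{NSSD}.

Passing to the limit in (F2), first in $k$ and then in the poles, shows that $-\Delta|Zh|\le|\mu_h|$ outside $\{x_i\mid i\in K_0,\ h_i\ne0\}$. Hence $v=Zh$ and $\mu=\mu_h$ satisfy \eqref{int}, and they satisfy \eqref{mean} on discs that stay away from $X$.

\begin{lemma}\label{lem:nondeg}
If $i\in K\setminus K_0$, then $z_i\ge\frac12G_i$ near $x_i$, and $\sum_{j\ne i}\bar u_j^-G_i(x_j)=\infty$. In particular, $K_0=K$ if \textup{(A3)} holds or if all $\alpha_j$ are nonnegative.
\end{lemma}

\begin{proof}
Near $x_i$ we have $\tau\ge c>0$, and $G(V\tau)(x_i)<\infty$ by \eqref{R}. Thus $VG_i\in L^1$, and the first claim follows from \eqref{g} and Lemma~\ref{lem:pot}.

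Suppose the sum is finite. Then the superharmonic function $P:=G(V+\mu_{\bar u}^-)$ is finite at $x_i$, so its means over the circles $|x-x_i|=\ell$ are bounded. Since $\bar y\ge4\pi G_i-P-C$, Jensen's inequality shows that the mean of $V$ over such a circle is at least $c\ell^{-2}$. This contradicts $V\in L^1$.
\end{proof}

\subsection{Variations of the state}

For $\theta\in T$ put $w_\theta:=S(\bar u+\theta)-\bar y$, and let $E(w):=e^w-1-w$. We shall use the elementary inequalities
\begin{equation}\label{E}
0\le E(w)\le|w|\,|e^w-1|,\qquad |E(w)-\tfrac12w^2|\le w^2(e^{|w|}-1).
\end{equation}
By (F3) and (F4),
\begin{equation}\label{expw}
e^{|w_\theta|}\to1\quad\text{in every $L^s$ as }|\theta|_1\to0 .
\end{equation}
Multiply $w_\theta=G(\mu_\theta-V(e^{w_\theta}-1))$ by $f-VRf$ and integrate. Fubini's theorem applies by \eqref{R} and gives
\begin{equation}\label{id}
\int w_\theta f=\sum_i\theta_iRf(x_i)-\int VE(w_\theta)Rf\qquad(f\in L^r).
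\end{equation}

\begin{proposition}\label{prop:approx}
For $\theta\in T$ there is $h\in\ell^1$ with $h_i=\theta_i$ for $i\notin K$ and
\begin{equation}\label{approx}
\|w_\theta-Zh\|_q\le C\int\varrho^\gamma\,|e^{S(\bar u+\theta)}-V|\,|w_\theta| .
\end{equation}
The right-hand side is $o(\|w_\theta\|_q)$ as $|\theta|_1\to0$.
\end{proposition}

\begin{proof}
Let $f$ annihilate $N$ and have $\|f\|_r\le1$. By \eqref{id}, \eqref{E} and Theorem~\ref{thm:martin}(b), the number $|\int(w_\theta-\sum_{i\notin K}\theta_iz_i)f|$ is bounded by the right-hand side of \eqref{approx}. By duality, so is the $L^q$-distance from $w_\theta-\sum_{i\notin K}\theta_iz_i$ to $N$. This gives $h$. Moreover, $\varrho^\gamma(e^{S(\bar u+\theta)}-V)\to0$ in $L^r$ by (F3), \eqref{dom} and dominated convergence.
\end{proof}

The next two lemmas show that, conversely, the directions $z_i$ are attained and can be added.

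\begin{lemma}\label{lem:one}
Let $c\ne0$ and $i\ge1$ be such that $tc\,\e_i\in T$ for small $t>0$. Then there are numbers $\theta_i(t)\to0$ with $\theta_i(t)\e_i\in T$ and
\[
t^{-1}w_{\theta_i(t)\e_i}\to cz_i\quad\text{in every $L^s$ as }t\to0^+ .
\]
For $i\notin K_0$ one can take $\theta_i(t)=tc$. For $i\in K_0$ one has $\theta_i(t)<0$ and $t=o(|\theta_i(t)|)$.
\end{lemma}

\begin{proof}
We first show, for any $i$, that $w:=w_{tc\e_i}$ satisfies
\begin{equation}\label{dirder}
w/t\to cg_{x_i}\quad\text{in every }L^s .
\end{equation}
Since $|w|\le t|c|G_i$, we have $t^{-1}VE(w)|Rf|\le|c|V|e^w-1|G_i|Rf|$, which tends to zero almost everywhere. Near $X$, the function $w$ is bounded above, because $c<0$ if $i\in K$; and $VG_i|Rf|\in L^1$ by \eqref{R}. Away from $X$ we have $V|e^w-1|\le\hat V\in L^r$. Dominated convergence in \eqref{id} gives \eqref{dirder} weakly. By (F3), $w/t$ is the potential of a measure of mass at most $2|c|$. So the convergence is strong by (F1). This settles the case $i\notin K_0$.

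Let $i\in K_0$, so that $c<0$. The function $\lambda\mapsto\|w_{\lambda\e_i}\|_1$ is continuous and vanishes only at $\lambda=0$. Let $\theta_i(t)$ be the negative number closest to $0$ at which it equals $t|c|$. Then $\theta_i(t)\to0$. Since $g_{x_i}=0$, \eqref{dirder} gives $t=o(|\theta_i(t)|)$.

Now let $w:=w_{\theta_i(t)\e_i}\le0$. By Proposition~\ref{prop:approx}, $\dist_{L^q}(w,N)=o(\|w\|_q)$. As $N$ is finite-dimensional, it follows that $\|w\|_q\le C\|w\|_1$ and that $w/(tc)$ is precompact in $L^q$ as $t\to0$. Its limit points lie in $N$, are nonnegative, and have $L^1$-norm one. By \eqref{int} they are bounded away from $x_i$. Theorem~\ref{thm:martin}(a) shows that they equal $\zeta_i$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $I_1,\dots,I_m$ be index sets such that the sets $\{x_i\mid i\in I_k\}$ have positive distance from each other. Let $\theta^k\in T$ be supported in $I_k$, with $\|w_{\theta^k}\|_1\le t\le1$. Then $\theta:=\sum_k\theta^k\in T$ and, for every $s<\infty$,
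\[
\Bigl\|w_\theta-\sum_kw_{\theta^k}\Bigr\|_s\le C\,t\,|\theta|_1 ,
\]
with $C$ independent of $t$ and of the $\theta^k$.
\end{lemma}

\begin{proof}
Put $b_k:=e^{w_{\theta^k}}-1$ and $\tilde w:=\sum_kw_{\theta^k}$. Then
\[
\tilde w=G\bigl(\mu_\theta+\eta-V(e^{\tilde w}-1)\bigr),\qquad \eta:=V\Bigl(\prod_k(1+b_k)-1-\sum_kb_k\Bigr).
\]
By \eqref{int}, at almost every point all but at most one of the $|b_k|$ are bounded by $Ct$. Hence $|\eta|\le Ct\sum_kV|b_k|$, and $\|\eta\|_1\le Ct|\theta|_1$ by (F3). Finally, (F2) gives $|\tilde w-w_\theta|\le G|\eta|$.
\end{proof}

\section{Optimal control problem (P)}\label{sec:ocp}

Problem \eqref{P} has a minimizer, since $U_{ad}$ is compact in $\ell^1$ and $J$ is continuous. Local optimality always refers to the norm of $\ell^1$.

\subsection{First- and second-order necessary optimality conditions}

We call $h\in\ell^1$ \emph{tangent} if $h_i\ge0$ whenever $\bar u_i=\alpha_i$, and $h_i\le0$ whenever $\bar u_i=\beta_i$. The adjoint state $\ph:=R(\bar y-y_d)$ belongs to $H^1_0(\Omega)\cap C(\overline\Omega)$ and solves $-\Delta\ph+e^{\bar y}\ph=\bar y-y_d$. Put
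\[
\bar d_i:=\int(\bar y-y_d)z_i+\nu\bar u_i\quad(i\ge1),\qquad a_i:=\int(\bar y-y_d)\zeta_i=\lim_{x\to x_i}\frac{\ph(x)}{\tau(x)}\quad(i\in K).
\]
For $i\notin K_0$ we have the usual multiplier $\bar d_i=\ph(x_i)+\nu\bar u_i$. For $i\in K_0$ we have $\ph(x_i)=0$ and $\bar d_i=a_i+4\pi\nu$.

\begin{definition}
The control $\bar u$ is \emph{stationary} if both of the following hold:
\begin{itemize}
\item[(S1)] $\nu=0$ or $K_0=\emptyset$;
\item[(S2)] $\bar d_ih_i\ge0$ for all $i$ and all tangent $h$.
\end{itemize}
\end{definition}

\begin{theorem}[First-order necessary conditions]\label{thm:first}
Under \textup{(A1)} and \textup{(A2)}, every local minimizer of \eqref{P} is stationary.
\end{theorem}

\begin{proof}
Let $c\e_i\ne0$ be tangent. By Lemma~\ref{lem:one},
\[
0\le J(\bar u+\theta_i(t)\e_i)-J(\bar u)=tc\int(\bar y-y_d)z_i+o(t)+\nu\theta_i(t)\bigl(\bar u_i+o(1)\bigr).
\]
If $i\in K_0$, we may take $c=-1$ by (A2). For $\nu>0$ the last term is then negative and dominates the others, which is impossible. This proves (S1). In all remaining cases the right-hand side is $tc\bar d_i+o(t)$, which proves (S2).
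\end{proof}

Together with Lemma~\ref{lem:nondeg}, this yields the following.

\begin{corollary}
Let $\nu>0$. If \textup{(A3)} holds or all $\alpha_j$ are nonnegative, then every local minimizer satisfies $\bar u_i<4\pi$ for all $i$.
\end{corollary}

Now let $\bar u$ be stationary, and define
\[
C_{\bar u}:=\{h\text{ tangent}\mid\bar d_ih_i=0\text{ for all }i\},\qquad
Q(h):=\int(1-e^{\bar y}\ph)(Zh)^2+\nu|h|_2^2 .
\]
We check that $Q$ is well defined. For $i\in K$, condition (S2) gives $\bar d_i\le0$, and hence $a_i\le0$. Let $K_-:=\{i\in K\mid a_i<0\}$. For $i\in K_-$ choose a disc $B_i$ centred at $x_i$ such that $2B_i\subset\Omega$ contains no other point of $X$ and
\begin{equation}\label{Bi}
\ph<0\ \text{ in }2B_i\setminus\{x_i\},\qquad \bar d_j<0\ \text{ whenever }x_j\in2B_i\setminus\{x_i\}.
\end{equation}
The first property holds in a small disc because $\ph/\tau\to a_i<0$. It implies the second if $\nu=0$. If $\nu>0$, then $\ph(x_i)\le-4\pi\nu$, and the second follows from the continuity of $\ph$ and from $\bar u_j\to0$.

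Put $B:=\bigcup_{i\in K_-}B_i$. Theorem~\ref{thm:martin}(c) and \eqref{dom} give
\begin{equation}\label{Vphi}
V\ph\in L^{r_0}(\Omega\setminus B),\qquad\text{while}\quad V\ph\le0\ \text{ in }B.
\end{equation}
Thus $Q(h)\in(-\infty,+\infty]$ for every $h\in\ell^1$.

Finally, \eqref{id} and (S1) give the exact expansion
\begin{equation}\label{J}
J(\bar u+\theta)-J(\bar u)=F(\theta)+\frac12\|w_\theta\|_2^2-\int V\ph\,E(w_\theta)\qquad(\theta\in T),
\end{equation}
where $F(\theta):=\sum_{i\notin K_0}\bar d_i\theta_i+\frac\nu2|\theta|_2^2$. All terms of $F$ are nonnegative on tangent directions.

\begin{theorem}[Second-order necessary conditions]\label{thm:second}
Assume \textup{(A1)} and \textup{(A2)}, and let $\bar u$ be a local minimizer of \eqref{P}. Then $\bar u$ is stationary and
\[
\int_\Omega\bigl(1-e^{\bar y}\ph\bigr)(Zh)^2\,dx+\nu\sum_{i=1}^\infty h_i^2\ \ge\ 0\qquad\text{for all }h\in C_{\bar u}.
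\]
\end{theorem}

\begin{proof}
Let $h\in C_{\bar u}$. We may assume $Q(h)<\infty$. By \eqref{Bi}, $h_j=0$ whenever $x_j\in2B_i\setminus\{x_i\}$ for some $i\in K_-$.

\emph{Step 1: $h$ has finite support.}
For each $i$ with $h_i\ne0$, take $\theta_i(t)$ from Lemma~\ref{lem:one} with $c=h_i$. Put $\theta(t):=\sum_i\theta_i(t)\e_i$, $w:=w_{\theta(t)}$ and $z:=Zh$. By (S1) and the definition of $C_{\bar u}$, we have $F(\theta(t))=\frac\nu2t^2|h|_2^2$. Lemma~\ref{lem:sum}, \eqref{E} and \eqref{expw} show that
\[
w/t\to z,\qquad E(w)/t^2\to z^2/2\qquad\text{in every }L^s .
\]
In view of \eqref{J}, the inequality $Q(h)\ge0$ follows once we prove
\begin{equation}\label{lim}
t^{-2}\int V\ph\,E(w)\to\frac12\int V\ph\,z^2 .
\end{equation}
The integrals over $\Omega\setminus B$ converge by \eqref{Vphi}. On $B_i$, $i\in K_-$, we use dominated convergence, distinguishing two cases.

\emph{Case I: $h_i=0$.} Then $|w|\le Ct$ on $B_i$ by \eqref{int}. Thus $E(w)/t^2$ is bounded there, and $V\ph\in L^1$.

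\emph{Case II: $h_i<0$.} Then $\bar d_i=0$, and $a_i<0$ forces $\nu>0$. Hence $K_0=\emptyset$ and $\theta(t)=th$. By (F3), $w\le Ct$ and $|w|\le Ct(1+G_i)$ on $B_i$. Since $z-h_iz_i$ is bounded on $B_i$, Lemma~\ref{lem:nondeg} gives $1+G_i\le C(1+|z|)$ there. Thus $E(w)/t^2\le C(1+z^2)$ on $B_i$. This bound is integrable against $V|\ph|$ because $Q(h)<\infty$.

This proves \eqref{lim}.

\emph{Step 2: general $h$.}
The truncations $h^k:=\sum_{i\le k}h_i\e_i$ belong to $C_{\bar u}$, and $Z(h-h^k)\to0$ in every $L^s$. For large $k$, the sources of $h-h^k$ lie outside the discs $2B_i$, $i\in K_-$. By \eqref{int}, the convergence is therefore uniform on $B$. Hence $Q(h^k)\to Q(h)$, and Step~1 gives $Q(h)\ge0$.
\end{proof}

When $K=\emptyset$, these are the optimality conditions of \cite[Thms.~5.1 and 5.2]{NSSD}, now proved without \eqref{old}.

\subsection{Second-order sufficient optimality conditions}

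In this subsection (A3) holds and $\bar u$ is stationary. Then $K_0=K$ by Lemma~\ref{lem:nondeg}. By (S1), $F(h)$ depends only on the components $h_i$ with $i\notin K$.

For every $i\ge1$, choose an open disc $B_i$ centred at $x_i$ such that $2B_i\subset\Omega$ contains no other source. For $i\in K_-$ we require \eqref{Bi} as well, and $B$ still denotes the union over $K_-$. By Proposition~\ref{prop:exp}(a),
\begin{equation}\label{Vs}
\text{for each $s<\infty$, $\hat V$ belongs to $L^s$ outside finitely many of the discs $B_i$.}
\end{equation}
We fix $r$ so close to $1$ that $q>2r_0/(r_0-1)$, and set
\[
T_0:=\{h\in T\mid h_i=0\text{ for }i\in K_-\},\qquad M(h):=\sum_i\bar d_ih_i+\tfrac12Q(h).
\]
For $h\in T_0$ we have $M(h)=F(h)+\frac12\int(1-V\ph)(Zh)^2$.

The norm $\|Zh\|_2$ does not in general control $|h|_1$ or $\|Zh\|_s$ for $s>2$. The next lemma supplies what is needed to estimate the remainder in \eqref{J}.

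\begin{lemma}\label{lem:lin}
\textup{(a)} For each $i$ and all $h\in\ell^1$,
\[
|h_i|+\|Zh-h_iz_i\|_{L^\infty(B_i)}\le C_i\|Zh\|_2 .
\]
In particular, $Z$ is injective, and $\|Zh\|_{L^s(B_i)}\le C_{i,s}\|Zh\|_2$ for $s<\infty$.

\textup{(b)} There are $\sigma>1$ and $C$ such that, for all tangent $h$ with $|h|_1$ small,
\[
\|V\ph\,(Zh)^2\|_{L^1(\Omega\setminus B)}+\|V\ph\,(Zh)^2\|_{L^\sigma(\Omega\setminus B)}\le F(h)+C\|Zh\|_2^2 .
\]
Consequently, for small $h\in T_0$,
\begin{equation}\label{garding}
M(h)\ge\tfrac12F(h)-C\|Zh\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
(a) By \eqref{int}, $|Zh-h_iz_i|\le C_0(\|Zh\|_2+|h_i|)$ on $B_i$. The function $z_i$ is unbounded on $B_i$. For $i\in K$ this is Theorem~\ref{thm:martin}(a). For $i\notin K$ it follows from \eqref{g}, since $G(VG_i)$ is bounded near $x_i$. So $z_i\ge C_0+1$ on a subset of $B_i$ of positive measure. On that subset $|h_i|\le|Zh|+C_0\|Zh\|_2$, and integration proves (a).

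(b) Extended by zero, $\ph$ is H\"older continuous, with some exponent $\vartheta\in(0,1)$, outside $\bigcup_{i\in K}\frac12B_i$. Let $x\in\Omega':=\Omega\setminus\bigcup_{i\in K}B_i$ with $\ph(x)\ne0$, and put $\ell:=c|\ph(x)|^{1/\vartheta}$. If the constant $c$ is small, then $B(x,\ell)$ avoids the discs $\frac12B_i$, $i\in K$, and $|\ph|\ge\frac12|\ph(x)|$ on $B(x,\ell)$. Multiplying \eqref{mean} by $|\ph(x)|^{1/2}$, we get
\[
|\ph(x)|^{1/2}|Zh(x)|\le C\int\frac{|Zh(\xi)|}{|x-\xi|^{2-\vartheta/2}}\,d\xi+C\sum_{i\notin K}|\ph(x_i)|^{1/2}|h_i|\ln\frac D{|x-x_i|}.
\]
By Young's convolution inequality there is $s>1$ such that
\[
\|\ph\,(Zh)^2\|_{L^s(\Omega')}\le C\bigl(\|Zh\|_2^2+\Sigma^2\bigr),\qquad\Sigma:=\sum_{i\notin K}|\ph(x_i)|^{1/2}|h_i| .
\]
Outside finitely many discs $B_i$, we combine this with \eqref{Vs} and H\"older's inequality. On those discs we use \eqref{Vphi} and (a). For some $\sigma>1$ this gives
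\[
\|V\ph\,(Zh)^2\|_{L^\sigma(\Omega\setminus B)}\le C\bigl(\|Zh\|_2^2+\Sigma^2\bigr).
\]
To estimate $\Sigma$, use (a) for $i\le n$. For $i>n$, use $|\ph(x_i)|\le|\bar d_i|+\nu|\bar u_i|$ and the Cauchy--Schwarz inequality. We obtain
\[
\Sigma\le C_n\|Zh\|_2+\bigl(|h|_1F(h)\bigr)^{1/2}+\Bigl(2F(h)\sum_{i>n}|\bar u_i|\Bigr)^{1/2}.
\]
Taking $n$ large and $|h|_1$ small proves the estimate in (b). Since $\ph\le0$ on $B$, \eqref{garding} follows.
\end{proof}

Let $(\theta^n)$ and $(h^n)$ be sequences in $T\setminus\{0\}$ that tend to zero in $\ell^1$. We write $w_n:=w_{\theta^n}$ and $t_n:=\|Zh^n\|_2$. We say that the two sequences \emph{match} if
\[
\theta^n_i=h^n_i\ \text{ for }i\notin K\qquad\text{and}\qquad\|w_n-Zh^n\|_q=o(t_n).
\]
Finitely many terms may always be discarded.

\begin{lemma}\label{lem:match}
Every such sequence $(\theta^n)$ is matched by some $(h^n)$. Every such sequence $(h^n)$ is matched by some $(\theta^n)$ with $\theta_i^n=0$ whenever $h^n_i=0$.
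\end{lemma}

\begin{proof}
Given $\theta^n$, take $h^n$ from Proposition~\ref{prop:approx}. Let $\Omega_1$ be a finite union of discs $B_i$ outside which $\hat V\in L^2$. By \eqref{approx}, H\"older's inequality, dominated convergence and Lemma~\ref{lem:lin}(a),
\[
\|w_n-Zh^n\|_q\le o(1)\bigl(\|w_n\|_{L^q(\Omega_1)}+\|w_n\|_2\bigr)\le o(1)\bigl(\|w_n-Zh^n\|_q+t_n\bigr).
\]
Thus $\|w_n-Zh^n\|_q=o(t_n)$, $0<t_n\to0$, and $h_i^n=O(t_n)$ for $i\in K$.

Taking $f\ge0$ in \eqref{id} gives $w_n\le\sum_{i\notin K}\theta^n_iz_i$, that is, $\sum_{i\in K}h^n_iz_i\le Zh^n-w_n$. So every limit point of $t_n^{-1}\sum_{i\in K}h_i^nz_i$ is a nonpositive function. By Theorem~\ref{thm:martin}(a), its coefficients are nonpositive. Hence, for $i\in K$, replacing $h^n_i$ by $\min\{h^n_i,0\}$ changes $Zh^n$ by $o(t_n)$. After this change, $h^n\in T$ for large $n$. This proves the first assertion.

Suppose in addition that $\theta^n_i=0$ for all $i\in K$. For these $i$, both $w_n$ and $Zh^n-h^n_iz_i$ are uniformly $O(t_n)$ on $B_i$, by \eqref{int} and Lemma~\ref{lem:lin}(a). As $z_i$ is unbounded there, $h_i^n=o(t_n)$. So in this case $(\theta^n)$ matches itself.

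Now let $(h^n)$ be given, and let $\tilde h^n$ be its part outside $K$. By Lemma~\ref{lem:lin}(a), $\|Z\tilde h^n\|_2+\sum_{i\in K}|h^n_i|=O(t_n)$. By the preceding paragraph, $\|w_{\tilde h^n}-Z\tilde h^n\|_q=o(t_n)$. Put
\[
\theta^n:=\tilde h^n+\sum_{i\in K}\theta_i(|h_i^n|)\,\e_i,
\]
where $\theta_i(\cdot)$ is given by Lemma~\ref{lem:one} with $c=-1$, and $\theta_i(0):=0$. By (A3), Lemma~\ref{lem:sum} applies to the complement of $K$ and the singletons of $K$. It shows that $(\theta^n)$ and $(h^n)$ match.
\end{proof}

\begin{lemma}\label{lem:comp}
If $(\theta^n)$ and $(h^n)$ match and $h^n\in T_0$, then
\[
J(\bar u+\theta^n)-J(\bar u)\ge M(h^n)+o\bigl(F(h^n)+t_n^2\bigr).
\]
If also $\theta^n\in T_0$, the same holds with equality.
\end{lemma}

\begin{proof}
Put $v_n:=Zh^n$, $\eta_n:=w_n-v_n$ and $D_n:=E(w_n)-\frac12v_n^2$. Since $F(\theta^n)=F(h^n)$, the expansion \eqref{J} gives
\[
J(\bar u+\theta^n)-J(\bar u)-M(h^n)=o(t_n^2)-\int V\ph\,D_n .
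\]
By \eqref{E},
\[
|D_n|\le2(v_n^2+\eta_n^2)(e^{|w_n|}-1)+|v_n\eta_n|+\eta_n^2 .
\]
We integrate this against $V|\ph|$ over $\Omega\setminus B$. The term with $v_n^2$ contributes $o(F(h^n)+t_n^2)$, by Lemma~\ref{lem:lin}(b) and \eqref{expw}. The terms with $\eta_n^2$ contribute $o(t_n^2)$, by \eqref{Vphi}, \eqref{expw} and the choice of $q$. The mixed term is then $o(F(h^n)+t_n^2)$ by the Cauchy--Schwarz inequality.

On $B$ we have $|v_n|\le Ct_n$ by Lemma~\ref{lem:lin}(a). So $D_n/t_n^2$ is bounded below on $B$ and tends to zero in measure there. Since $-V\ph$ is nonnegative and integrable on $B$, Fatou's lemma gives the inequality. If $\theta^n\in T_0$, then $|w_n|\le Ct_n$ on $B$ by \eqref{int}, and dominated convergence gives equality.
\end{proof}

\begin{theorem}[Characterization of quadratic growth]\label{thm:ssc}
Assume \textup{(A1)--(A3)}, and let $\bar u$ be stationary. Consider the following statements, each for some $\delta>0$:
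\begin{itemize}
\item[(i)] $J(u)\ge J(\bar u)+\delta\bigl(\|S(u)-\bar y\|_2^2+\nu|u-\bar u|_2^2\bigr)$ for all $u\in U_{ad}$ with $|u-\bar u|_1\le\delta$;
\item[(ii)] $\sum_i\bar d_ih_i+\frac12Q(h)\ge\delta\|Zh\|_2^2$ for all $h\in T_0$ with $|h|_1\le\delta$;
\item[(iii)] $Q(h)\ge\delta\|Zh\|_2^2$ for all $h\in C_{\bar u}$.
\end{itemize}
Then \textup{(i)} and \textup{(ii)} are equivalent, and they imply \textup{(iii)}. All three are equivalent if
\begin{equation}\label{tail}
\sum_{i:\ 0<|\bar d_i|\le\varepsilon}(\beta_i-\alpha_i)=o(\varepsilon)\quad\text{as }\varepsilon\to0^+ .
\end{equation}
\end{theorem}

Condition \eqref{tail} holds, for example, if $\alpha_i=\beta_i$ for all but finitely many $i$. It also holds if $\ph$ is nonzero at every accumulation point of $(x_i)$.

\begin{proof}
If (ii) fails, then by \eqref{garding} there is a sequence with
\begin{equation}\label{bad}
h^n\in T_0\setminus\{0\},\qquad|h^n|_1\to0,\qquad M(h^n)\le t_n^2/n,\qquad F(h^n)=O(t_n^2).
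\end{equation}

\emph{(i) implies (ii).} Suppose \eqref{bad} holds. Lemma~\ref{lem:match} gives a matching sequence $\theta^n\in T_0$. By Lemma~\ref{lem:comp}, $J(\bar u+\theta^n)-J(\bar u)\le o(t_n^2)$. Since $\|w_n\|_2/t_n\to1$, this contradicts (i).

\emph{(ii) implies (i).} If (i) fails, there are $\theta^n\in T\setminus\{0\}$ tending to zero with
\[
J(\bar u+\theta^n)-J(\bar u)\le\tfrac1n\bigl(\|w_n\|_2^2+\nu|\theta^n|_2^2\bigr).
\]
Let $(h^n)$ match $(\theta^n)$. If $K_-\ne\emptyset$, then $\nu=0$, and
\[
\sum_i\bar d_ih^n_i=\int(\bar y-y_d)Zh^n\le J(\bar u+\theta^n)-J(\bar u)+o(t_n)\le o(t_n).
\]
All terms of the sum are nonnegative, so $h^n_i=o(t_n)$ for $i\in K_-$. Replacing these components by zero, we may assume $h^n\in T_0$. Lemma~\ref{lem:comp} now yields $M(h^n)\le o(F(h^n)+t_n^2)$. On the other hand, a convex combination of (ii) and \eqref{garding} gives $M(h^n)\ge c(F(h^n)+t_n^2)$ with $c>0$. This is a contradiction.

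\emph{(ii) implies (iii).} A direction $h\in C_{\bar u}$ vanishes on $K_-$, where $\bar d_i=a_i<0$. If its support is finite, then $th\in T_0$ for small $t>0$, and $M(th)=\frac12t^2Q(h)$. The general case follows by truncation, as in Step~2 of the proof of Theorem~\ref{thm:second}.

\emph{(iii) and \eqref{tail} imply (ii).} Suppose \eqref{bad} holds, and let $k^n$ be the part of $h^n$ on $\{i\mid\bar d_i\ne0\}$. For every $\Lambda>0$,
\[
|k^n|_1\le\frac{F(h^n)}{\Lambda t_n}+\sum_{0<|\bar d_i|\le\Lambda t_n}(\beta_i-\alpha_i)\le\frac{Ct_n}\Lambda+o(t_n).
\]
Hence $|k^n|_1=o(t_n)$. By \eqref{Vphi} and Lemma~\ref{lem:lin},
\[
\int(1+V|\ph|)(Zk^n)^2=o(t_n^2),\qquad\int(1+V|\ph|)(Zh^n)^2=O(t_n^2).
\]
It follows that $Q(h^n-k^n)\le Q(h^n)+o(t_n^2)\le2M(h^n)+o(t_n^2)\le o(t_n^2)$. But $h^n-k^n\in C_{\bar u}$ and $\|Z(h^n-k^n)\|_2/t_n\to1$, which contradicts (iii).
\end{proof}

\subsection{Two examples}

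In both examples $\Omega$ is the unit disc. The first shows that minimizers with mass $4\pi$ occur, and that the Martin function is needed in the conditions of both orders.

\begin{example}
Let $f_0=-1$, $\nu=0$, $x_1=0$ and $[\alpha_1,\beta_1]=[0,4\pi]$. Let the other points tend to $\Gamma$, with $\alpha_i=\beta_i=0$ for $i\ge2$. For $\bar u=4\pi\e_1$, a direct computation gives
\[
V=e^{\bar y}=\frac2{|x|^2L^2},\qquad L:=\sqrt2+\ln\frac1{|x|}.
\]
The function $\zeta_1$ is radial, because the limit defining it is invariant under rotations. It is unbounded and solves $\Delta\zeta=V\zeta$ for $x\ne0$. Hence $\zeta_1=c_1L^2+c_2L^{-1}$ with $c_1>0$.

Here $K_0=\{1\}$. So $\ph(x_1)=0$, and by \eqref{dirder} the directional derivative of $S$ at $\bar u$ vanishes. Conditions written with these two quantities therefore hold for every target $y_d$. Ours distinguish between targets:
\begin{itemize}
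\item For $y_d=\bar y+c$ we have $\bar d_1=-c$. If $c>0$, then $\bar u$ is a global minimizer, because $S$ is monotone. If $c<0$, Theorem~\ref{thm:first} shows that it is not a local minimizer.
\item Let $y_d=\bar y+\lambda(\Delta\psi-V\psi)$, where $0\le\psi\in C_c^\infty(\Omega\setminus\{0\})$ and $\psi\ne0$. Then $\ph=\lambda\psi$, $\bar d_1=0$, and
\[
Q(-\e_1)=\|\zeta_1\|_2^2-\lambda\int V\psi\,\zeta_1^2 .
\]
Let $\lambda_*>0$ be the zero of this expression. For $\lambda<\lambda_*$, Theorem~\ref{thm:ssc} shows that $\bar u$ is a strict local minimizer. For $\lambda>\lambda_*$, Theorem~\ref{thm:second} shows that it is not a local minimizer.
\end{itemize}
\end{example}

\begin{example}\label{ex:tail}
Let $f_0=0$, $\nu\ge0$, $x_i=(2^{-i},0)$, $\alpha_i=0$ and $\beta_i=2^{-i}$. These data satisfy \eqref{old}. Take $\bar u=0$, so that $\bar y=0$ and $V=1$. With $\ph:=\lambda|x|^2(1-|x|^2)$ and $y_d:=\Delta\ph-\ph$, the function $\ph$ is the adjoint state. Fix $\lambda>0$ so large that $\int(1-\ph)g_0^2<0$, where $g_0$ is the Green function of $-\Delta+1$ with pole at the origin.

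Since $0<\bar d_i\le\lambda4^{-i}$, the control $\bar u$ is stationary and $C_{\bar u}=\{0\}$. So (iii) holds. Consider
\[
\theta^n:=4^{-n}\sum_{i=n+1}^{2n}\e_i\in T,\qquad m_n:=|\theta^n|_1=n4^{-n}.
\]
Then $F(\theta^n)\le(\lambda+\nu n)16^{-n}=o(m_n^2)$, and $Z\theta^n/m_n\to g_0$ in $L^2$. As $K=\emptyset$, the sequence $(\theta^n)$ matches itself. Lemma~\ref{lem:comp} gives
\[
\frac{J(\theta^n)-J(0)}{m_n^2}\to\frac12\int(1-\ph)g_0^2<0 .
\]
Thus $\bar u$ is not a local minimizer, and \eqref{tail} cannot be omitted from Theorem~\ref{thm:ssc}.
\end{example}

\section{Conclusions}

First- and second-order necessary conditions for \eqref{P} hold for arbitrary distinct source points and up to the solvability threshold $4\pi$, as long as the constraints do not fix a mass at that threshold. Where the linearized operator has no Green function, the Martin function takes its place. For isolated points, quadratic growth at a stationary control is equivalent to growth of the second-order model, and under \eqref{tail} to coercivity on the critical cone. We do not know whether this characterization remains true when a source point is an accumulation point of the others. Our proof uses isolation in Lemmas~\ref{lem:lin} and~\ref{lem:match}.

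\end{document}
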